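# A MARTINGALE PROOF OF THE PESKUN–TIERNEY THEOREM

Claude

*Autonomous unpublished manuscript*

If one reversible transition kernel dominates another off the diagonal and both have the same invariant distribution, then the first gives asymptotic variances that are no larger, for every square integrable function on any state space. This note proves that theorem from the orthogonality of martingale differences, with no spectral theory, operator inverses or variational formulas. A single inequality between finite sample variances gives both the existence of the asymptotic variances and their ordering. The inequality requires only the dominated kernel to be reversible.

*AMS subject classifications.* 60J05, 60G42, 65C05.

*Key words and phrases.* Markov chain Monte Carlo, Peskun's theorem, forward–backward martingale decomposition.

**1. Introduction.** Peskun (1973) showed that, among reversible chains on a finite set with a given invariant distribution, moving probability off the diagonal cannot increase the asymptotic variance of a sample path average. Tierney (1998), Theorem 4, extended this to general state spaces by combining the spectral representation of Kipnis and Varadhan (1986) with the derivative of a resolvent along a segment of kernels.

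The simplest proofs I know replace the derivative by the fact that inversion reverses the order of positive operators, used directly or through a variational formula [Caracciolo, Pelissetto and Sokal (1990), Andrieu and Vihola (2016), Sherlock (2018), Salmon and Rosenthal (2026)]. That step is short, but it applies only after the asymptotic variance has been identified with the quadratic form of an inverse. In general the inverse is unbounded or does not exist. The identification is then made by using the spectral theorem to evaluate the limit of the variances, regularizing the inverse and justifying the removal of the regularization. The probabilistic proof of Neal (2004) and the linear algebra proof of Neal and Rosenthal (2025) are for finite state spaces.

The proof given here makes no such identification and never evaluates the limit. It splits a sum along the dominated chain into martingale differences, and then finds two copies of their average in each step of the dominating chain, one running forward in time and one backward. Reducible chains, periodic chains and infinite asymptotic variances need no separate treatment. Section 2 contains the whole proof and uses no result from the papers cited. Section 3 records two by-products.

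**2. Off-diagonal domination.** Let $P_1$ and $P_2$ be transition kernels on a measurable space $(E,\mathscr E)$ with a common invariant distribution $\pi$. Write $P_1\succeq P_2$ if, for $\pi$-almost every $x$,

$$P_1(x,A)\ge P_2(x,A)\qquad\text{for all }A\in\mathscr E\text{ with }x\notin A.$$

This is the ordering of Tierney (1998). The kernel $P_2$ is reversible if the measure $\pi(dx)P_2(x,dy)$ is symmetric.

Throughout, $X_0,X_1,\ldots$ and $Y_0,Y_1,\ldots$ are Markov chains with initial distribution $\pi$ and kernels $P_1$ and $P_2$, respectively. The $L^2$ norm of a function under $\pi$, or of a random variable, is denoted by $\|\cdot\|$. For $h\in L^2(\pi)$ put

$$T_n(h)=\frac12\sum_{i=1}^n\bigl(h(X_{i-1})+h(X_i)\bigr).$$

**LEMMA 1.** *Suppose $P_2$ is reversible and $P_1\succeq P_2$. For $g\in L^2(\pi)$, let $h=g-P_2g$ and $D=g(Y_1)-P_2g(Y_0)$. Then $\|T_n(h)\|\le\sqrt n\,\|D\|$ for all $n\ge1$.*

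PROOF. Let $K(x,dy)=1_{\{g(y)\ne g(x)\}}P_2(x,dy)$. By domination, $K(x,\cdot)\le P_1(x,\cdot)$ outside a $\pi$-null set, on which we reset $K$ to zero. So each step of $X$ can be drawn from the mixture $P_1=K+(P_1-K)$. Mark the step if it comes from $K$, and let

$$\Delta_i=\bigl(g(X_i)-g(X_{i-1})\bigr)\,1_{\{\text{step }i\text{ is marked}\}}.$$

The three pairs

$$(X_{i-1},\Delta_i),\qquad (X_i,-\Delta_i),\qquad \bigl(Y_0,\;g(Y_1)-g(Y_0)\bigr)$$

have the same law. Indeed, on $E\times(\mathbb R\setminus\{0\})$ each law is the image of the symmetric measure $\pi(dx)K(x,dy)$ under $(x,y)\mapsto(x,g(y)-g(x))$. The laws then agree on $E\times\{0\}$ as well, because each has first marginal $\pi$.

Since $D=h(Y_0)+g(Y_1)-g(Y_0)$ and $\mathbb E[D\mid Y_0]=0$, the variables

$$U_i=h(X_{i-1})+\Delta_i,\qquad W_i=h(X_i)-\Delta_i$$

are therefore distributed as $D$ and satisfy $\mathbb E[U_i\mid X_{i-1}]=\mathbb E[W_i\mid X_i]=0$. Given $X_k$, the first $k$ steps and their marks are independent of the later ones. For $i<j$, conditioning on $X_{j-1}$ thus gives $\mathbb E[U_iU_j]=0$, and conditioning on $X_i$ gives $\mathbb E[W_iW_j]=0$. Hence $\sum_{i=1}^n U_i$ and $\sum_{i=1}^n W_i$ both have norm $\sqrt n\,\|D\|$, and $T_n(h)$ is their average. □

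It remains to choose $g$ so that $h$ is close to a given function $f$. The martingale decomposition of a sum along $Y$ supplies the choice.

**THEOREM 2.** *Let $P_1$ and $P_2$ have invariant distribution $\pi$, with $P_2$ reversible and $P_1\succeq P_2$. For $f\in L^2(\pi)$ with $\int f\,d\pi=0$, let*

$$a_n^2=\frac1n\operatorname{Var}\Bigl(\sum_{i=1}^nf(X_i)\Bigr),\qquad b_m^2=\frac1m\operatorname{Var}\Bigl(\sum_{i=1}^mf(Y_i)\Bigr),$$

*with $a_n,b_m\ge0$. Then, for all $m,n\ge1$,*

$$a_n\le\Bigl(1+\sqrt{n/m}\Bigr)\,b_m+\frac{\|f\|}{\sqrt n}.\tag{1}$$

*If $P_1$ is also reversible, then the limits $v(f,P_1)=\lim a_n^2$ and $v(f,P_2)=\lim b_m^2$ exist in $[0,\infty]$, and*

$$v(f,P_1)\le v(f,P_2).$$

PROOF. Let $g_j=f+P_2f+\cdots+P_2^{j-1}f$ and $D_j=g_j(Y_1)-P_2g_j(Y_0)$. Since $g_1=f$ and $g_{j+1}-P_2g_j=f$,

$$\sum_{i=1}^mf(Y_i)=P_2g_m(Y_0)+\sum_{j=1}^m\bigl(g_j(Y_{m-j+1})-P_2g_j(Y_{m-j})\bigr).$$

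The $j$th term of the last sum is distributed as $D_j$ and has mean zero given $Y_0,\ldots,Y_{m-j}$. So all $m+1$ terms on the right are orthogonal, and

$$m\,b_m^2=\|P_2g_m\|^2+\sum_{j=1}^m\|D_j\|^2.\tag{2}$$

Apply Lemma 1 to $g=(g_1+\cdots+g_m)/m$. Then $D$ is the average of the $D_j$, and $h=f-P_2g_m/m$ because $g_j-P_2g_j=f-P_2^jf$. By (2) and convexity,

$$\|D\|\le b_m,\qquad \|f-h\|\le b_m/\sqrt m,$$

and therefore

$$\|T_n(f)\|\le\|T_n(h)\|+n\|f-h\|\le\sqrt n\,\Bigl(1+\sqrt{n/m}\Bigr)\,b_m.\tag{3}$$

The sum $\sum_{i=1}^nf(X_i)$ differs from $T_n(f)$ by $\frac12(f(X_n)-f(X_0))$, which has norm at most $\|f\|$. This proves (1).

Letting $m\to\infty$ and then $n\to\infty$ in (1) gives

$$\limsup_{n\to\infty} a_n\le\liminf_{m\to\infty} b_m.\tag{4}$$

Every kernel dominates itself, so (4) applied to two copies of a reversible kernel shows that its asymptotic variance exists. Applied to $P_1$ and $P_2$, it gives the ordering. □

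The last assertion of Theorem 2 is Tierney's Theorem 4. Reversibility entered the proof only through the symmetry of $\pi(dx)K(x,dy)$, so (1) and (4) hold for nonreversible $P_1$. Huang and Mao (2023) obtained the ordering for nonreversible $P_1$ under an additional spectral condition. They also showed by example that the reversibility of $P_2$ cannot be dropped.

**3. Two by-products.** An example in Tierney (1998) shows that domination does not order the variances at each fixed sample size. The asymptotic variance of the dominated chain nevertheless controls all finite sample variances of the dominating one.

**COROLLARY 3.** *Suppose $P_2$ is reversible, $P_1\succeq P_2$ and $f\in L^2(\pi)$ has mean zero. Then, for all $n\ge1$,*

$$\operatorname{Var}\Bigl(\sum_{i=1}^nf(X_i)\Bigr)\le n\,v(f,P_2)+\|f\|^2.$$

PROOF. Letting $m\to\infty$ in (3) gives $\|T_n(f)\|^2\le n\,v(f,P_2)$. By stationarity, $\mathbb E[f(X_i)f(X_n)]=\mathbb E[f(X_{n-i})f(X_0)]$, and $T_n(f)$ gives the same weight to times $i$ and $n-i$. So $T_n(f)$ is orthogonal to $\frac12(f(X_n)-f(X_0))$, and the squared norms of these two variables add. □

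Equality holds for odd $n$ when both chains alternate between two states and $f=\pm1$.

The operator proofs use domination only through the resulting order of the lag one autocovariances. For two reversible kernels, that weaker hypothesis is enough here as well. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$.

**PROPOSITION 4.** *If $P_1$ and $P_2$ are both reversible with respect to $\pi$, then Lemma 1 and Theorem 2 remain true when $P_1\succeq P_2$ is replaced by the condition that $\langle\varphi,P_1\varphi\rangle\le\langle\varphi,P_2\varphi\rangle$ for all $\varphi\in L^2(\pi)$.*

PROOF. Only the construction of $\Delta_i$ changes. Let $\mu_k(dx,dy)=\pi(dx)P_k(x,dy)$ and $\nabla\varphi(x,y)=\varphi(y)-\varphi(x)$. The condition says that $\|\nabla\varphi\|_{\mu_2}\le\|\nabla\varphi\|_{\mu_1}$. Hence

$$\nabla\varphi\mapsto\int\nabla g\,\nabla\varphi\,d\mu_2=2\langle h,\varphi\rangle$$

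is a well defined linear functional on a subspace of $L^2(\mu_1)$, with norm at most $\|\nabla g\|_{\mu_2}$. By the Riesz theorem it is represented by a function $\Delta$ in the closure of that subspace, with $\|\Delta\|_{\mu_1}\le\|\nabla g\|_{\mu_2}$.

As a limit of antisymmetric functions under the symmetric measure $\mu_1$, the function $\Delta$ is antisymmetric. So $\Delta_i=\Delta(X_{i-1},X_i)$ satisfies

$$\mathbb E[\Delta_i\varphi(X_i)]=\langle h,\varphi\rangle=-\mathbb E[\Delta_i\varphi(X_{i-1})]$$

for all $\varphi\in L^2(\pi)$. Thus $\mathbb E[U_i\mid X_{i-1}]=\mathbb E[W_i\mid X_i]=0$ as before, and

$$\|U_i\|^2=\|W_i\|^2=\|\Delta\|_{\mu_1}^2-\|h\|^2\le\|\nabla g\|_{\mu_2}^2-\|h\|^2=\|D\|^2.$$

The rest of the argument is unchanged. □

Several devices in this note are borrowed. Writing a sum as the average of a forward and a backward martingale goes back to Lyons and Zheng (1988); see also Wu (1999). The closest use I know is Theorem 2.6 of Brown, Rosenthal and Zhou (2026), which applies it to $h(X_{i-1})+h(X_i)$ for a single reversible chain. Averaging the $g_j$ to get an approximate solution of Poisson's equation is the method of Wu and Woodroofe (2004). Neal (2004) also marks transitions, though he marks those at which the two chains differ and then argues by stratifying blocks. Lemma 1 is modeled on the derivation of Rayleigh's monotonicity law from Thomson's principle, in which a flow on one network is reused on a better conducting one [Doyle and Snell (1984)]. What I have not found in earlier work is the transfer of martingale differences from one chain to the other in Lemma 1, or the resulting inequality (1).

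## REFERENCES

ANDRIEU, C. and VIHOLA, M. (2016). Establishing some order amongst exact approximations of MCMCs. *Ann. Appl. Probab.* **26** 2661–2696.

BROWN, A., ROSENTHAL, J. S. and ZHOU, Q. (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.

CARACCIOLO, S., PELISSETTO, A. and SOKAL, A. D. (1990). Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. *J. Statist. Phys.* **60** 1–53.

DOYLE, P. G. and SNELL, J. L. (1984). *Random Walks and Electric Networks.* Math. Assoc. America, Washington, DC.

HUANG, L.-J. and MAO, Y.-H. (2023). Variational formulas of asymptotic variance for general discrete-time Markov chains. *Bernoulli* **29** 300–322. arXiv:2012.13895.

KIPNIS, C. and VARADHAN, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

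LYONS, T. J. and ZHENG, W. A. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158** 249–271.

NEAL, R. M. (2004). Improving asymptotic variance of MCMC estimators: non-reversible chains are better. arXiv:math/0407281.

NEAL, R. M. and ROSENTHAL, J. S. (2025). Efficiency of reversible MCMC methods: elementary derivations and applications to composite methods. *J. Appl. Probab.* **62** 188–208.

PESKUN, P. H. (1973). Optimum Monte Carlo sampling using Markov chains. *Biometrika* **60** 607–612.

SALMON, G. T. and ROSENTHAL, J. S. (2026). Comparing the efficiency of general state space reversible MCMC algorithms. *Adv. Appl. Probab.* **58** 1063–1093.

SHERLOCK, C. (2018). Reversible Markov chains: variational representations and ordering. arXiv:1809.01903.

TIERNEY, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* **8** 1–9.

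WU, L. (1999). Forward-backward martingale decomposition and compactness results for additive functionals of stationary ergodic Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* **35** 121–141.

WU, W. B. and WOODROOFE, M. (2004). Martingale approximations for sums of stationary processes. *Ann. Probab.* **32** 1674–1690.
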